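\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label={\upshape(\roman*)}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\Asf}{\mathsf A}
\newcommand{\Gsf}{\mathsf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\diff}{\,\mathrm d}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Borel Dynamic Programming without Contractivity or Greedy Policies}
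\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An undiscounted Markov decision process on a Borel space can fail to have a stationary policy that is $\epsilon$-optimal at all states. We show that termination of the stationary policies alone rules this out when costs are nonnegative. If every deterministic stationary policy terminates almost surely, then one such policy, universally measurable, comes within $\epsilon$ of every terminating strategy at every state. No rate of termination, compactness, continuity, dominating measure or greedy policy is required. Costs can be unbounded, and nonstationary strategies need not terminate. For signed costs we obtain uniform $\epsilon$-optimality among stationary policies when the process is order bounded and globally stable on a space such as the bounded functions. Applications include stochastic shortest paths and endogenous discounting.
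\end{abstract}

\section{Introduction}\label{s:intro}

Under discounting, it matters little whether the infimum in the Bellman equation is attained. A policy that is nearly greedy for the value function is nearly optimal, and it is so from all initial states at once \citep{blackwell1965,bs1978}. Without discounting, small one-period errors can accumulate, and it is no longer clear that any single stationary policy is good everywhere.

\citet{psy2026} recently showed that much of the discounted theory survives when contractivity is weakened to \emph{global stability}: the iterates of each policy operator converge to its unique fixed point, at no particular rate. Their theorems assume that greedy policies always exist, and their applications have bounded costs. They ask what remains when these two restrictions are lifted.

Behind the first question lies an old obstruction. \citet{ornstein1969} proved that bounded positive problems on countable spaces have uniformly $\epsilon$-optimal stationary policies, and that this fails on general spaces. Whether it holds on Borel spaces was still open in \citet{ds1979}. It was answered negatively by \citet{br1988}, with at most three actions at each state. Some hypothesis is therefore needed.

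We show that global stability is such a hypothesis. We work with Markov decision processes on standard Borel spaces, with substochastic transitions and universally measurable policies. In this setting global stability implies that each deterministic stationary policy terminates almost surely, and we assume nothing else about the transitions. There are two main conclusions.
\begin{enumerate}
\item If costs are nonnegative, however unbounded, then for each $\epsilon>0$ one stationary policy comes within $\epsilon$ of every terminating strategy at every state (Theorem~\ref{t:nonneg}).
\item If costs have either sign, and the program is order bounded and globally stable on a bounded or weighted function space, then uniformly $\epsilon$-optimal policies exist within the stationary class (Theorem~\ref{t:main}). The value function is the greatest solution of the Bellman equation, and the fundamental optimality properties hold exactly when it has a greedy policy.
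\end{enumerate}
Both follow from a pasting theorem, which merges countably many stationary policies into one at a loss of at most $\epsilon$.

The difficulty is that the hypothesis concerns only stationary policies. Nonstationary strategies can run forever, and no tolerance, however small, makes all nearly greedy policies nearly optimal (Example~\ref{e:one}). The Borel structure must also be used, because the conclusion fails on a coanalytic state space (Example~\ref{e:tree}). Our starting point is that a strategy which survives while moving into ever new regions yields a stationary policy that survives. Attempts to keep moving in this way therefore form a well-founded Borel tree, which has countable rank. This ordinal takes the place of a rate of convergence, and the policy is built by induction along it.

Earlier positive results control the problem in other ways. \citet{ornstein1969}, \citet{fs1983} and \citet{vdw1984} treat countable spaces. On Borel spaces, \citet{sudderth1969} and \citet{frid1970} obtain near-optimality almost everywhere with respect to a given measure, while \citet{ds1979} and \citet{ss1987} obtain it everywhere under absolute continuity. \citet{pliska1978} and \citet{jc2006} use policies whose expected termination times are bounded over the state space. \citet{psyeh2026} require greedy policies only on part of the value space, but under a spectral radius condition that makes the Bellman operator an eventual contraction there. See \citet{feinberg2002} for a survey. We know of no earlier result that gives near-optimality at every state of a general Borel space from termination of the stationary policies alone.

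Section~\ref{s:prel} sets up the model. Section~\ref{s:or} derives the optimality results from the pasting theorem, which is proved in Section~\ref{s:proof}. Section~\ref{s:app} gives applications, including one in which some stationary policies do not terminate. Section~\ref{s:con} lists open problems, and the appendix contains the two examples.

\section{Preliminaries}\label{s:prel}

This section records the tools we cite, describes the model and defines optimality.

\subsection{Mathematical Preliminaries}

Unless stated otherwise, \emph{measurable} means universally measurable, and finite Borel measures are identified with their completions. A function $f$ is \emph{lower semianalytic} (lsa) if $\{f<r\}$ is analytic for every real $r$. Inequalities, infima and limits of functions are pointwise, and $\NN=\{1,2,\dots\}$. We use two results from descriptive set theory.
\begin{itemize}
\item \emph{Boundedness} \citep[Theorem~31.1]{kechris1995}. If a Borel relation $\prec$ on a standard Borel space has no infinite descending sequence, then the ranks $\operatorname{rk}(s)=\sup\{\operatorname{rk}(t)+1:t\prec s\}$ are bounded by a countable ordinal.
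\item \emph{Uniformization} \citep[Corollary~18.7]{kechris1995}. If $\phi$ is a Borel probability kernel between standard Borel spaces and $B$ is a Borel subset of their product with $\phi(x,B_x)>0$ for all $x$, then $B$ contains the graph of a Borel map.
\end{itemize}

\subsection{Dynamic Programs on Borel Spaces}

Let $\Xsf$ and $\Asf$ be standard Borel spaces of states and actions. The feasible pairs form a Borel set $\Gsf\subset\Xsf\times\Asf$ that contains the graph of a Borel map $\sigma_0$. The cost $c\colon\Gsf\to(-\infty,\infty]$ is lsa, and $P$ is a Borel kernel from $\Gsf$ to $\Xsf$ with $P(x,a,\Xsf)\le1$. The missing mass is the probability of termination, or equivalently a discount.

A \emph{policy} is a measurable map $\sigma\colon\Xsf\to\Asf$ with graph in $\Gsf$. Policies are thus deterministic and stationary. We write $c_\sigma(x)=c(x,\sigma(x))$ and $P_\sigma(x,\cdot)=P(x,\sigma(x),\cdot)$. The policy operators and the Bellman operator are
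\[
T_\sigma v=c_\sigma+P_\sigma v
\qquad\text{and}\qquad
Tv=\inf_\sigma T_\sigma v .
\]
An \emph{order bound} is a real-valued measurable $b$, integrable under every $P(x,a,\cdot)$, such that $b\le Tb$. If $c\ge0$, then $b=0$ is one. On measurable functions $v\ge b$, possibly infinite, the operators are well defined and order preserving.

Pointwise limits of lsa functions are lsa. If $v\ge b$ is lsa, then so is $Tv$, and for every $\eta>0$ some policy satisfies $T_\sigma v\le Tv+\eta$ \citep[Lemma~7.30 and Propositions~7.47--7.50]{bs1978}. When $\Asf$ is countable and $c$ is Borel, the same statements hold for Borel functions and Borel policies.

We say that $\sigma$ \emph{terminates} if $P_\sigma^n\one\to0$ pointwise.

\begin{assumption}\label{a:term}
Every Borel policy terminates.
\end{assumption}

Every policy then terminates. Indeed, given $x$, a policy $\sigma$ agrees with a Borel policy almost everywhere under $\sum_n2^{-n}P^n_\sigma(x,\cdot)$, and the two generate the same process from $x$.

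\subsection{Defining Optimality}

A \emph{value space} is a set $V$ of real-valued measurable functions, each integrable under every $P(x,a,\cdot)$, that contains $0$, is closed under adding positive constants, and contains every measurable function lying between two of its members. Examples are the bounded measurable functions, the measurable functions bounded by a multiple of an integrable weight $w\ge1$, and the nonnegative cones of these spaces. No drift condition is placed on $w$.

Suppose that each $T_\sigma$ maps $V$ into itself, and let $\TT$ be the family of these operators. Then $(V,\TT)$ is an abstract dynamic program in the sense of \citet{sargent2025}, and we use the terminology of \citet{psy2026}. It is \emph{order bounded} if $V$ contains an order bound. It is \emph{globally stable} if each $T_\sigma$ has a fixed point $v_\sigma\in V$ with $T^n_\sigma v\to v_\sigma$ for all $v\in V$. In that case, iteration shows that for $v\in V$,
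\begin{equation}\label{eq:comp}
T_\sigma v\le v\implies v_\sigma\le v,
\qquad
v\le T_\sigma v\implies v\le v_\sigma .
\end{equation}
The \emph{value function} is $v^*=\inf_\sigma v_\sigma$, and $\sigma$ is \emph{optimal} if $v_\sigma=v^*$. A policy is \emph{$v$-greedy} if $T_\sigma v=Tv$, and $V_G$ is the set of $v\in V$ that have a greedy policy. \emph{Bellman's principle} states that the optimal policies are the $v^*$-greedy ones. The \emph{fundamental optimality properties} are this principle, existence of an optimal policy, and the statement that $v^*$ is the only solution of $v=Tv$ in $V_G$.

When $c\ge0$ we need no value space. We set $v_\sigma=\sum_{t\ge0}P^t_\sigma c_\sigma$, with values in $[0,\infty]$. The first implication in \eqref{eq:comp} then holds for all measurable $v\ge0$.

In this case we also compare policies with general strategies. For a measure $m$ on $\Gsf$, let $\bar m$ be its marginal on $\Xsf$ and let $mP=\int P(x,a,\cdot)\diff m$. A \emph{terminating plan from $x$} is a sequence $(m_t)_{t\ge0}$ of finite measures on $\Gsf$ with
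\[
\bar m_0=\delta_x,\qquad \bar m_{t+1}=m_tP,\qquad m_t(\Gsf)\to0 .
\]
The state-action distributions of any randomized, history-dependent strategy that terminates almost surely from $x$ form such a plan. Let $\hat v(x)$ be the infimum of $\sum_t\int c\diff m_t$ over terminating plans from $x$. The pairs $(x,(m_t))$ form a Borel set on which the cost is lsa, so $\hat v$ is lsa \citep[Proposition~7.47 and Corollary~7.48.1]{bs1978}. By induction on $k$, every such plan and every lsa $e\ge0$ satisfy
\begin{equation}\label{eq:plan}
(T^ke)(x)\le\sum_{t<k}\int c\diff m_t+\int e\diff\bar m_k .
\end{equation}

\section{Optimality Results}\label{s:or}

We begin with the pasting theorem, and then turn to conditions on primitives.

\subsection{Pasting Countably Many Policies}

Throughout this subsection, $b$ is an order bound.

\begin{theorem}\label{t:paste}
Let Assumption~\ref{a:term} hold. For $n\in\NN$, let $\sigma_n$ be a policy and let $f_n\ge b$ be measurable with $T_{\sigma_n}f_n\le f_n$. Set $f=\inf_nf_n$. For every $\epsilon>0$, there are a policy $\sigma$ and a measurable function $u$ such that
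\[
T_\sigma u\le u\qquad\text{and}\qquad f\le u\le f+\epsilon .
\]
If all $\sigma_n$ and $f_n$ are Borel, then $\sigma$ and $u$ can be chosen Borel.
\end{theorem}

The proof is in Section~\ref{s:proof}. The next lemma supplies suitable sequences by approximate policy improvement. It does not use Assumption~\ref{a:term}.

\begin{lemma}\label{l:seq}
Let $e\ge b$ be lsa, with $T_\sigma e\le e$ for some policy $\sigma$. Then $T^ke$ decreases to an lsa function $f$, and there are policies $\sigma_n$ and measurable $f_n\ge b$ with $T_{\sigma_n}f_n\le f_n$ and $\inf_nf_n=f$.
\end{lemma}

\begin{proof}
The functions $e_k=T^ke$ are lsa and satisfy $b\le e_{k+1}\le e_k$. It suffices to find, for all $k$ and $\eta>0$, a pair $(\sigma,u)$ with $T_\sigma u\le u$ and $e_k\le u\le e_k+\eta$. For $k=0$, take $u=e$. Given such a pair for $k$, choose $\tau$ with $T_\tau e_k\le e_{k+1}+\eta$. Let $u'=\min\{u,T_\tau u\}$, and let $\sigma'$ equal $\tau$ where $T_\tau u<u$ and $\sigma$ elsewhere. Then $T_{\sigma'}u'\le T_{\sigma'}u\le u'$ and $e_{k+1}\le u'\le e_{k+1}+2\eta$.
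\end{proof}

\subsection{Sufficient Conditions for Uniform Near-Optimality}

Our first main result removes greedy policies from the hypotheses of \citet{psy2026}.

\begin{theorem}\label{t:main}
Let $V$ be a value space, and let $(V,\TT)$ be globally stable and order bounded. Then $v^*$ is lsa and belongs to $V$, and
\begin{enumerate}
\item for every $\epsilon>0$, some policy $\sigma$ satisfies $v_\sigma(x)\le v^*(x)+\epsilon$ for all $x\in\Xsf$;
\item $v^*$ is the greatest solution of $v=Tv$ in $V$, and $T^nv\to v^*$ for every lsa $v\in V$ with $v\ge v^*$;
\item Bellman's principle holds, and the fundamental optimality properties hold if and only if $v^*\in V_G$.
\end{enumerate}
If $\Asf$ is countable and $c$ is Borel, the theorem also holds with all functions and policies restricted to be Borel.
\end{theorem}

\begin{proof}
Assumption~\ref{a:term} holds, since $P^n_\sigma\one=T^n_\sigma\one-T^n_\sigma0\to0$. Let $b\in V$ be an order bound. The function $e=v_{\sigma_0}=\lim_nT^n_{\sigma_0}0$ is lsa, and $e\ge b$ by \eqref{eq:comp}. Let $f=\lim_kT^ke$. For every $\sigma$ we have $T^ke\le T^k_\sigma e\to v_\sigma$, so $f\le v^*$.

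Lemma~\ref{l:seq} and Theorem~\ref{t:paste} give $\sigma$ and $u$ with $T_\sigma u\le u$ and $f\le u\le f+\epsilon$. As $b\le u\le e+\epsilon$, we have $u\in V$, and \eqref{eq:comp} yields
\[
v^*\le v_\sigma\le u\le f+\epsilon\le v^*+\epsilon .
\]
This proves (i). It also shows that $v^*=f$, which is lsa and lies in $V$.

By monotone convergence and an exchange of infima, $Tf=\inf_kT^{k+1}e=f$. If $v\in V$ and $v=Tv$, then $v\le T_\sigma v$ for all $\sigma$, so $v\le v^*$ by \eqref{eq:comp}. If $v\in V$ is lsa and $v\ge v^*$, then $v^*\le T^nv\le T^n_\sigma v\to v_\sigma$ for all $\sigma$. This proves (ii).

Since $Tv^*=v^*$, a policy $\sigma$ is $v^*$-greedy if and only if $v^*$ is the fixed point of $T_\sigma$, which is Bellman's principle. If $v=Tv$ and $\sigma$ is $v$-greedy, then $v=v_\sigma\ge v^*$, so $v=v^*$ by (ii). Part (iii) follows. In the countable case, every step preserves Borel measurability.
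\end{proof}

\begin{remark}
The substance of the theorem is (i). The arguments for (ii) and (iii) are of a familiar kind; compare \citet{bertsekas2017} and \citet{yb2015}. Example~\ref{e:one} shows that existence of an optimal policy, uniqueness in $V$, and convergence of value iteration from below can all fail.
\end{remark}

For nonnegative costs, no growth condition is needed.

\begin{theorem}\label{t:nonneg}
Let $c\ge0$ and let Assumption~\ref{a:term} hold. For every $\epsilon>0$, some policy $\sigma$ satisfies $v_\sigma(x)\le\hat v(x)+\epsilon$ for all $x\in\Xsf$. In particular, $\inf_\sigma v_\sigma=\hat v$.
\end{theorem}

\begin{proof}
Take $\epsilon<1$, and fix a terminating plan $(m_t)$ from $x$. Write $m_t=\bar m_t\otimes\phi_t$, where the Borel kernels $\phi_t$ choose feasible actions. Running $\phi_k,\phi_{k+1},\dots$ from a state $y$ gives a sequence of measures whose average under $\bar m_k$ is $(m_{k+t})_t$. For $\bar m_k$-almost every $y$ it is therefore a terminating plan, and so
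\[
\int\hat v\diff\bar m_k\le\sum_{t\ge k}\int c\diff m_t .
\]
Let $e=\hat v+1$. By \eqref{eq:plan}, $(T^ke)(x)$ is at most the cost of the plan plus $m_k(\Gsf)$. Hence $\limsup_kT^ke\le\hat v$.

Now add an action $\partial$, available everywhere, that costs $e(x)$ and terminates at once. The enlarged model satisfies Assumption~\ref{a:term}, its Bellman operator lies below $T$, and $e$ is the value of always choosing $\partial$. Lemma~\ref{l:seq} and Theorem~\ref{t:paste} give a policy $\sigma$ of this model and a function $u$ with $0\le u\le\hat v+\epsilon$ and $T_\sigma u\le u$. If $\sigma(x)=\partial$, then $\hat v(x)+1\le u(x)\le\hat v(x)+\epsilon$, so $u(x)=\infty$. We can therefore replace $\partial$ by $\sigma_0(x)$ and keep $T_\sigma u\le u$. Then $v_\sigma\le u\le\hat v+\epsilon$. Finally, every policy terminates, so $\hat v\le\inf_\sigma v_\sigma$.
\end{proof}

\section{Proof of the Pasting Theorem}\label{s:proof}

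Assumption~\ref{a:term} is in force throughout. We first extract a countable ordinal from it. We then use this ordinal twice: to decompose the state space, and to bound the cost of switching between policies.

\subsection{A Countable Rank}

Let $\mu$ and $\nu$ be finite measures on $\Xsf$. A \emph{flow from $\mu$ to $\nu$} is a finite measure $m$ on $\Gsf$ with
\[
\bar m+\nu\le\mu+mP .
\]
The flow is \emph{inside $E$} if $\mu+\bar m$ is concentrated on $E$. One should think of $m$ as counting the state-action pairs used in moving from $\mu$ to $\nu$, with some mass discarded on the way.

\begin{lemma}\label{l:escape}
For $k\ge0$, let $m_k$ be a flow from $\mu_k$ to $\mu_{k+1}$. If $\sum_k(\mu_k+\bar m_k)$ is $\sigma$-finite, then $\mu_k(\Xsf)\to0$.
\end{lemma}

\begin{proof}
Let $r_k=\mu_k+m_kP-\bar m_k-\mu_{k+1}\ge0$. Taking total masses gives
\[
r_k(\Xsf)+\int(1-P\one)\diff m_k=\mu_k(\Xsf)-\mu_{k+1}(\Xsf).
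\]
Thus $\mu_k(\Xsf)$ decreases to some $a\ge0$. Suppose that $a>0$. Put $m=\sum_km_k$, $r=\sum_kr_k$ and $\xi=\bar m+r$, which is $\sigma$-finite. Summing the definitions of the $r_k$ and cancelling the $\sigma$-finite measure $\sum_{k\ge1}\mu_k$ gives $\xi=\mu_0+mP$.

Write $m=\xi\otimes\phi$, where $\phi$ is a substochastic Borel kernel with $\phi(x,\cdot)$ concentrated on $\Gsf_x$. Let $Q(x,\cdot)=\int P(x,a',\cdot)\,\phi(x,\mathrm da')$. Then $\xi=\mu_0+\xi Q$, so $\xi\ge\sum_{n\ge0}\mu_0Q^n$. The Borel function $h=\lim_nQ^n\one$ satisfies $h=Qh$ and
\[
\int(1-h)\diff\mu_0
\le\int(1-Q\one)\diff\xi
=r(\Xsf)+\int(1-P\one)\diff m
=\mu_0(\Xsf)-a .
\]
Hence $h$ is not identically zero. Where $h(x)>0$, the identity $h=Qh$ implies that the feasible actions $a'$ with $(Ph)(x,a')\ge h(x)$ have positive $\phi(x,\cdot)$-measure. Uniformization selects such an action in a Borel way. Using $\sigma_0$ on $\{h=0\}$, we obtain a Borel policy with $P_\sigma h\ge h$. Then $P^n_\sigma\one\ge h$ for all $n$, contradicting Assumption~\ref{a:term}.
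\end{proof}

A \emph{pair} $(\mu,E)$ will mean a measurable set $E$ and a measure $\mu$ with $\mu(\Xsf)=\mu(E)\in(1/2,1]$. The following definition is by recursion on the ordinal $\alpha$.

\begin{definition}
A pair $(\mu,E)$ is \emph{$\alpha$-evasive} if, for every $\beta<\alpha$, every finite measure $\lambda$ on $\Xsf$ and every $\theta>0$, there are a $\beta$-evasive pair $(\nu,F)$ with $\lambda(F)\le\theta$ and a flow from $\mu$ to $\nu$ inside $E$.
\end{definition}

\begin{lemma}\label{l:rank}
There is a countable ordinal $\alpha^*$ such that no pair is $\alpha^*$-evasive.
\end{lemma}

\begin{proof}
Consider sequences $(\mu_0,m_0,\mu_1,\dots,m_{k-1},\mu_k)$ in which each $\mu_j$ has mass in $(1/2,1]$ and $m_j$ is a flow from $\mu_j$ to $\mu_{j+1}$. Put $\rho_j=\mu_j+\bar m_j$ and $\lambda_j=\sum_{i\le j-2}\rho_i$. Call the sequence a \emph{chain of length $k$} if
\begin{equation}\label{eq:chain}
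(\rho_j\wedge\lambda_j)(\Xsf)\le2^{-j}\qquad\text{for all }j<k .
\end{equation}
Inequalities between finite measures can be tested on a countable generating algebra. The mass $(\rho\wedge\lambda)(\Xsf)$ is the infimum of $\rho(B)+\lambda(B^c)$ over the same algebra. Hence the chains form a standard Borel space, and the relation ``$t$ extends $s$ by one step'' is Borel.

There is no infinite chain. Otherwise, let $g_j$ be finite densities of the $\rho_j$ with respect to a common finite measure. By \eqref{eq:chain}, $\sum_j\min\{g_j,g_i\}<\infty$ almost everywhere, for each $i$. At a point where some $g_i$ is positive, this forces $\sum_jg_j<\infty$. Thus $\sum_j\rho_j$ is $\sigma$-finite, contradicting Lemma~\ref{l:escape}. By the boundedness theorem, some countable $\alpha^*$ exceeds the rank of every chain.

We claim that a chain of length $k$ has rank at least $\alpha$ whenever $(\mu_k,E)$ is $\alpha$-evasive for some $E$ with $\lambda_k(E)\le2^{-k}$. Fix $\beta<\alpha$ and apply the definition with $\lambda=\lambda_{k+1}$ and $\theta=2^{-k-1}$. This is legitimate because $\lambda_{k+1}$ involves only $\rho_0,\dots,\rho_{k-1}$. The resulting flow is inside $E$, so appending it preserves \eqref{eq:chain}. By induction, the extended chain has rank at least $\beta$. This proves the claim, and the case $k=0$ proves the lemma.
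\end{proof}

\subsection{A Decomposition of the State Space}

Fix the policies $\sigma_n$ of Theorem~\ref{t:paste} and write $P_n=P_{\sigma_n}$. For the rest of this section, measurability on $\Xsf$ refers to the Borel $\sigma$-algebra if all $\sigma_n$ and $f_n$ are Borel, and to the universal one otherwise. Products carry the product $\sigma$-algebra.

A \emph{strategy} $\pi$ chooses an index $n$ as a measurable function of $(X_0,\dots,X_t)$, after which $X_{t+1}$ is drawn from $P_n(X_t,\cdot)$. On termination the process moves to a cemetery state outside $\Xsf$, where all functions vanish. Let $\zeta_E$ be the first time at which $X_t\notin E$, and set
\[
h^B_E(x)=\sup_\pi\PP^\pi_x\{X_t\in B\text{ for some }t<\zeta_E\}.
\]
We write $x\leadsto_EB$ if $h^B_E(x)=1$.

By backward induction, $h^B_E$ is the increasing limit of the finite-horizon values
\[
g_0=\one_{B\cap E},\qquad
g_{k+1}=\one_{B\cap E}+\one_{E\setminus B}\max_{n\le k+1}P_ng_k ,
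\]
each of which is attained by a strategy. Hence $h^B_E$ is measurable, equals one on $B\cap E$, vanishes off $E$, and satisfies $P_nh^B_E\le h^B_E$ on $E$. The recursion also shows that, if $B$ is a section of a product measurable set, then $h^B_E$ and nearly optimal strategies depend measurably on the parameter.

Strategies give rise to flows in the following way.
\begin{itemize}
\item[(F)] If $(\mu,E)$ is a pair and $\int h^B_E\diff\mu>1/2$, then there is a flow inside $E$ from $\mu$ to a measure $\nu$ such that $(\nu,B)$ is a pair.
\end{itemize}
To see this, take $k$ with $\int g_k\diff\mu>1/2$ and run the corresponding strategy from $\mu$. Let $\tau$ be the minimum of $k$, $\zeta_E$ and the first visit to $B$. The expected state-action counts at times $t<\tau$ form a measure $m$ such that $\mu+mP-\bar m$ is the law of $X_\tau$ on $\Xsf$. Let $\nu$ be the restriction of this law to $B\cap E$.

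\begin{proposition}\label{p:dec}
Let $E$ be measurable. Let $h_1,h_2,\dots\colon\Xsf\to[0,1]$ be measurable, vanish off $E$, and satisfy $P_nh_k\le h_k$ on $E$ for all $n$ and $k$. Put $\Phi=(h_1,h_2,\dots)$. Then $E$ is a countable union of measurable sets $S$, each satisfying
\begin{equation}\label{eq:sparse}
\sup_{x,\pi}\ \EE^\pi_x\,\#\{\Phi(X_t):t<\zeta_E,\ X_t\in S\}<\infty .
\end{equation}
\end{proposition}

\begin{proof}
Give $Z=[0,1]^\NN$ the metric $\|z-z'\|^2=\sum_k2^{-k}(z_k-z'_k)^2$, under which it is compact. Fix a countable base $\mathcal U$. For measurable $Y\subset E$ and open $U\subset Z$, let
\begin{align*}
B(Y,U,x)&=\{y\in Y:\Phi(y)\in U,\ \Phi(y)\ne\Phi(x)\},\\
Y'&=\{x\in Y:x\leadsto_EB(Y,U,x)\text{ for all }U\in\mathcal U\text{ containing }\Phi(x)\}.
\end{align*}
Then $Y\setminus Y'$ is the union, over $U\in\mathcal U$ and $k\in\NN$, of the measurable sets
\[
S=\{x\in Y:\Phi(x)\in U,\ h_E^{B(Y,U,x)}(x)\le1-1/k\}.
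\]
After a visit to such an $S$, the conditional probability of returning to it before $\zeta_E$ with a different value of $\Phi$ is at most $1-1/k$. So \eqref{eq:sparse} holds with bound $k$.

Set $Y_0=E$ and $Y_{\alpha+1}=Y'_\alpha$, and take intersections at countable limit ordinals. It remains to show that $Y_{\omega\alpha^*}$ is empty.

\emph{Step 1.} We show that if $x\in Y'$ and $U$ is an open set containing $z=\Phi(x)$, then
\begin{equation}\label{eq:local}
x\leadsto_{E\cap\Phi^{-1}(U)}B(Y,U,x).
\end{equation}
Let $\Phi_t=\Phi(X_t)$ for $t<\zeta_E$, and $\Phi_t=0$ afterwards. Under any strategy from $x$, each coordinate of $\Phi_t$ is a supermartingale. The function $H(z)=\sum_k2^{-k}(z_k-z_k^2/2)$ is continuous, increasing and concave, with values in $[0,1]$, so $H(\Phi_t)$ is a supermartingale too. For bounded stopping times $s\le\tau$, expanding the squares about $z$ gives
\begin{equation}\label{eq:quad}
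\tfrac12\,\EE\|\Phi_s-z\|^2\le H(z)-\EE H(\Phi_s)\le H(z)-\EE H(\Phi_\tau).
\end{equation}
Given $\eta>0$, choose $U'\in\mathcal U$ with $z\in U'\subset U$ and $H\ge H(z)-\eta$ on $U'$. As $x\in Y'$, there are a strategy and a bounded stopping time $\tau$ such that $\tau<\zeta_E$ and $X_\tau\in B(Y,U',x)$ with probability at least $1-\eta$. The right side of \eqref{eq:quad} is then at most $2\eta$.

Suppose that $U$ contains the open ball of radius $r$ about $z$. Let $s$ be the minimum of $\tau$ and the exit time of $\Phi_t$ from this ball. By \eqref{eq:quad}, $\Phi_t$ leaves $U$ by time $\tau$ with probability at most $4\eta/r^2$. Letting $\eta\to0$ gives \eqref{eq:local}.

\emph{Step 2.} Let $O\subset Z$ be open and put $F=E\cap\Phi^{-1}(O)$. We show by induction on countable $\alpha$, for all $O$ at once, that a pair $(\mu,F)$ is $\alpha$-evasive whenever $\mu$ is concentrated on $Y_{\omega\alpha}$.

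Fix $\beta<\alpha$, a finite measure $\lambda$ and $\theta>0$. Choose $\eta>0$, $p\in(0,1)$ and $L\in\NN$ with
\[
\mu(\Xsf)-2\eta>1/2,\qquad p\,\lambda(\Xsf)<\theta/2,\qquad(1-p)^L<\eta/4 .
\]
Note that $Y_{\omega\alpha}\subset Y_{\omega\beta+L}$. Start from $x_0$, distributed according to $\mu$, and apply \eqref{eq:local} $L$ times. In round $l$, start at $x_{l-1}$ and take $Y=Y_{\omega\beta+L-l}$ and $U=O\setminus\{\Phi(x_0),\dots,\Phi(x_{l-2})\}$. The targets depend measurably on the history. Allowing each round to fail with probability at most $\eta/L$, we obtain a strategy that, outside an event of measure at most $\eta$, visits points $x_1,\dots,x_L\in Y_{\omega\beta}$ before time $\zeta_F$ whose values $z_l=\Phi(x_l)$ are distinct. Let $\rho$ be the law of $(z_1,\dots,z_L)$ on the event of success.

Partition $Z$ into finitely many Borel cells, so small that the event that two of the $z_l$ share a cell has $\rho$-measure less than $\eta/4$. Form a random set $C$ by including each cell independently with probability $p$. The expectation of
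\[
\frac{\lambda(\Phi^{-1}(C))}{\theta}+\frac{\rho\{\text{no }z_l\text{ lies in }C\}}{\eta}
\]
is less than $\frac12+\frac14+\frac14$. Fix a $C$ for which this sum is less than one. By outer regularity, $C$ lies in an open set $O'$ with $\lambda(\Phi^{-1}(O'))\le\theta$.

The strategy visits $Y_{\omega\beta}\cap\Phi^{-1}(O')$ before $\zeta_F$ on an event of measure at least $\mu(\Xsf)-2\eta>1/2$. By (F), there is a flow inside $F$ from $\mu$ to a measure $\nu$ of mass in $(1/2,1]$ concentrated on this set. The pair $(\nu,E\cap\Phi^{-1}(O'))$ is $\beta$-evasive by the induction hypothesis, which completes Step~2.

If $x\in Y_{\omega\alpha^*}$, then Step~2 with $O=Z$ shows that $(\delta_x,E)$ is $\alpha^*$-evasive. This contradicts Lemma~\ref{l:rank}.
\end{proof}

\subsection{The Cost of Switching}

Let $d_1\ge d_2\ge\cdots$ be measurable functions from $\Xsf$ to $[0,\infty]$ that tend to zero pointwise. Later, $d_n(x)$ will be the loss from committing at $x$ to the first $n$ policies. A stationary policy must settle on finitely many of them at each state, so a commitment may have to be renewed with a smaller $n$. We now bound the total loss from such renewals.

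\begin{definition}
A \emph{schedule on $E$} measurably assigns to each finite sequence $(x_0,\dots,x_t)$ in $E$ a level $N_t\in\NN\cup\{\infty\}$, in such a way that $N_t\le N_{t-1}$, where $N_{-1}=\infty$. It pays $d_{N_t}(x_t)$ whenever $N_t<N_{t-1}$. Its \emph{cost} is the supremum, over initial states and strategies, of the expected total payment before $\zeta_E$. It \emph{covers} $S$ if there is a measurable $\Gamma\colon\Xsf\to\NN$ such that $N_t\le\Gamma(x_t)$ whenever $x_t\in S$.
\end{definition}

Let $\kappa_E(S)$ be the infimum of the costs of the schedules on $E$ that cover $S$. It is increasing in $S$.

\begin{lemma}\label{l:kappa}
Let $E,S,S_1,S_2,\dots$ be measurable.
\begin{enumerate}
\item If every $\kappa_E(S_j)$ is finite, then
\[
\kappa_E\Big(\bigcup_jS_j\Big)\le\sup_{x,\pi}\sum_j\kappa_E(S_j)\,\PP^\pi_x\{X_t\in S_j\text{ for some }t<\zeta_E\}.
\]
In particular, the sets with $\kappa_E=0$ are closed under countable unions.
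\item For $n\in\NN$ and $a>0$, we have $\kappa_E(S)\le a+\kappa_{E\cap\{d_n>a\}}(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a schedule covering $S_j$, with bound $\Gamma_j$ and cost at most $\kappa_E(S_j)+\eta2^{-j}$. Start it at the first visit to $S_j$, and give it level $\infty$ until then. Let $N_t$ be the minimum of all these levels. This schedule covers the union, with $\Gamma(x)=\Gamma_j(x)$ for the least $j$ such that $x\in S_j$. Whenever $N_t<N_{t-1}$, a schedule attaining the minimum has just dropped to $N_t$ and makes the same payment. Conditioning at the starting times, summing over $j$ and letting $\eta\to0$ gives the bound.

For (ii), take a schedule on $E\cap\{d_n>a\}$ that covers $S$ with bound $\Gamma$. Use the level $\max\{N_t,n\}$ before the first visit to $\{d_n\le a\}$, and the level $n$ from that visit on. This covers $S$ with bound $\max\{\Gamma,n\}$. Payments before the visit do not increase, the payment at the visit is at most $a$, and there are none afterwards.
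\end{proof}

\begin{proposition}\label{p:switch}
We have $\kappa_\Xsf(\Xsf)=0$.
\end{proposition}

\begin{proof}
For $i,n\in\NN$, let $D_{i,n}=\{d_n>1/i\}$. These sets increase in $i$, and they decrease to the empty set in $n$. For all measurable $E$ at once, define $R_0(E)=E$ and
\[
R_{\alpha+1}(E)=\big\{x\in R_\alpha(E):\text{there is an $i$ with }x\leadsto_ER_\alpha(E\cap D_{i,n})\text{ for all }n\big\},
\]
taking intersections at countable limit ordinals. By induction, $R_\alpha(E)$ is measurable and increasing in $E$.

\emph{Step 1.} We show by induction that a pair $(\mu,E)$ is $\alpha$-evasive whenever $\mu$ is concentrated on $R_\alpha(E)$. Fix $\beta<\alpha$, $\lambda$ and $\theta$. The sets
\[
W_i=\{x:x\leadsto_ER_\beta(E\cap D_{i,n})\text{ for all }n\}
\]
increase in $i$ and cover $R_\alpha(E)$. Choose $i$ with $\mu(W_i)>1/2$, and then $n$ with $\lambda(D_{i,n})\le\theta$. By (F), there is a flow inside $E$ from $\mu$ to a measure $\nu$ of mass in $(1/2,1]$ concentrated on $R_\beta(E\cap D_{i,n})$. The pair $(\nu,E\cap D_{i,n})$ is $\beta$-evasive by the induction hypothesis. This proves the claim, and Lemma~\ref{l:rank} now gives $R_{\alpha^*}(\Xsf)=\emptyset$.

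\emph{Step 2.} We show by induction on countable $\alpha$ that
\begin{equation}\label{eq:ind}
\kappa_E(\Xsf\setminus R_\alpha(E))=0\qquad\text{for every measurable }E .
\end{equation}
For $\alpha=0$, use the constant level $\infty$. Limit stages follow from Lemma~\ref{l:kappa}(i). Suppose that \eqref{eq:ind} holds for $\alpha$, and fix $E$. Put $B_{i,n}=R_\alpha(E\cap D_{i,n})$ and $h_{i,n}=h_E^{B_{i,n}}$. Applying \eqref{eq:ind} to $E\cap D_{i,n}$ and using Lemma~\ref{l:kappa}(ii), we get
\begin{equation}\label{eq:small}
\kappa_E(\Xsf\setminus B_{i,n})\le1/i .
\end{equation}
The set $R_\alpha(E)\setminus R_{\alpha+1}(E)$ is contained in
\[
W=\{x\in E:\text{for every $i$ there is an $n$ with }h_{i,n}(x)<1\},
\]
so it suffices to prove that $\kappa_E(W)=0$.

Apply Proposition~\ref{p:dec} with $\Phi=(h_{i,n})_{i,n}$. Let $S$ be one of the resulting sets, and let $L$ be its bound in \eqref{eq:sparse}. Fix $i$, and let $S_n$ consist of the $x\in S\cap W$ for which $n$ is the least index with $h_{i,n}(x)<1$. This index is a function of $\Phi(x)$. Hence the expected number of the sets $S_n$ visited before $\zeta_E$ is at most $L$. Since $h_{i,n}=1$ on $B_{i,n}$, \eqref{eq:small} gives $\kappa_E(S_n)\le1/i$. By Lemma~\ref{l:kappa}(i),
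\[
\kappa_E(S\cap W)\le L/i .
\]
Neither $S$ nor $L$ depends on $i$, so $\kappa_E(S\cap W)=0$. Countably many such sets cover $W$, and therefore $\kappa_E(W)=0$.

Taking $E=\Xsf$ and $\alpha=\alpha^*$ in \eqref{eq:ind} completes the proof.
\end{proof}

\subsection{Construction of the Policy}

A schedule depends on the history. One more dynamic program removes this dependence.

\begin{proof}[Proof of Theorem~\ref{t:paste}]
Let $w_n=\min_{j\le n}f_j$ and $w_\infty=f$. Set $d_n=w_n-f$ where $f<\infty$, and $d_n=0$ elsewhere. Then $d_n\downarrow0$ and
\begin{equation}\label{eq:w}
w_\ell\le w_n+d_\ell\qquad(\ell<n\le\infty).
\end{equation}
By Proposition~\ref{p:switch}, some schedule $(N_t)$ on $\Xsf$ has cost at most $\epsilon$ and covers $\Xsf$, with bound $\Gamma$ say. For $n\in\NN\cup\{\infty\}$, define $p_0(x,n)=0$ and
\[
p_{k+1}(x,n)=\min_{\ell\le n\wedge\Gamma(x)}
\Big\{d_\ell(x)\one\{\ell<n\}+\max_{j\le k+1}\big(P_jp_k(\cdot,\ell)\big)(x)\Big\}.
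\]

We claim that $p_k(\cdot,\infty)\le\epsilon$. Consider the strategy that, at each time $t<k$, picks the least $j\le k-t$ maximizing $(P_jp_{k-t-1}(\cdot,N_t))(X_t)$. Since $N_t\le N_{t-1}\wedge\Gamma(X_t)$, the quantity $p_{k-t}(X_t,N_{t-1})$ is at most the payment at time $t$ plus the conditional expectation of $p_{k-t-1}(X_{t+1},N_t)$. Iterating bounds $p_k(x,\infty)$ by the cost of the schedule.

The functions $p_k$ increase to a limit $p$, with $p(\cdot,\infty)\le\epsilon$. Put $q_\ell=\sup_jP_jp(\cdot,\ell)$. The minimum above is over a finite set, so monotone convergence gives
\[
p(x,n)=\min_{\ell\le n\wedge\Gamma(x)}\big\{d_\ell(x)\one\{\ell<n\}+q_\ell(x)\big\}.
\]
Now define
\[
u(x)=\min_{\ell\le\Gamma(x)}\{w_\ell(x)+q_\ell(x)\}.
\]
Clearly $u\ge f$. By \eqref{eq:w}, $u\le w_n+p(\cdot,n)$ for every $n\le\infty$. The case $n=\infty$ gives $u\le f+\epsilon$.

At a state $x$, let $\ell$ be the least minimizer in the definition of $u(x)$. Let $j\le\ell$ be the least index with $f_j(x)=w_\ell(x)$, and set $\sigma(x)=\sigma_j(x)$. This defines a policy. Since $u\le f_j+p(\cdot,\ell)$ on all of $\Xsf$,
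\begin{equation}\label{eq:last}
(T_\sigma u)(x)\le(T_{\sigma_j}f_j)(x)+q_\ell(x)\le w_\ell(x)+q_\ell(x)=u(x).
\end{equation}
If the $\sigma_n$ and $f_n$ are Borel, then so are $\Gamma$, $u$ and $\sigma$.
\end{proof}

\begin{remark}
Several ingredients have precedents. Passing from a $\sigma$-finite occupation measure to a stationary rule, as in Lemma~\ref{l:escape}, is a standard device \citep[see][]{fs1996}. Boundedness theorems for transfinite derivations go back to \citet{dellacherie1977} and others, and \citet{ms1992} use transfinite iteration in dynamic programming. The removal of the sets $\{d_n\le1/i\}$ in Proposition~\ref{p:switch} was suggested by the rank of graphs without infinite paths \citep{schmidt1983}. Spending a summable error budget on successive sets of states is Ornstein's idea.
\end{remark}

\begin{remark}
The form of $T_\sigma$ enters only through the first inequality in \eqref{eq:last}. Theorem~\ref{t:paste} therefore also holds for robust operators $T_\sigma v=\sup_{i\in\NN}\{c_{\sigma,i}+P_{\sigma,i}v\}$, provided Assumption~\ref{a:term} holds for the model with actions $(a,i)$. One simply lets $(P_n)$ enumerate all the kernels $P_{\sigma_j,i}$.
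\end{remark}

\section{Applications}\label{s:app}

We give two applications. In the first, Assumption~\ref{a:term} can fail for the original kernel.

\subsection{Stochastic Shortest Paths}

\citet{bt1991} assume that some policy terminates and that every other policy either terminates or has infinite cost from some state. For infinite-state versions, see \citet{jc2006} and \citet{bertsekas2018}. The next result uses an assumption of this kind, with no condition on termination times or on attainment of the infimum.

\begin{theorem}\label{t:ssp}
Let $c$ be Borel, finite and nonnegative. Suppose that $v_\sigma$ is bounded for some Borel policy, and that every Borel policy with bounded $v_\sigma$ terminates. Then, for every $\epsilon>0$, some terminating policy $\sigma$ satisfies $v_\sigma\le\hat v+\epsilon$ on all of $\Xsf$.
\end{theorem}

\begin{proof}
We may take $\sigma_0$ to have value $v_0\le L<\infty$. Let $P'=P/(1+c)$.

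We first check Assumption~\ref{a:term} for $P'$. If it fails for a Borel policy $\sigma$, then rescaling $\lim_n(P'_\sigma)^n\one$ gives a Borel $h\ge0$ with $\sup h=1$ and $P_\sigma h=(1+c_\sigma)h$. Put $K=L+2$ and $g=K(1-h)$. Then
\[
T_\sigma g\le g+c_\sigma(1-Kh).
\]
On $B=\{g<v_0+1\}$ we have $Kh>1$, and hence $T_\sigma g\le g$ there. Let $\tau$ equal $\sigma$ on $B$ and $\sigma_0$ elsewhere. The bounded function $u=\min\{g,v_0+1\}\ge0$ satisfies $T_\tau u\le u$, so $v_\tau$ is bounded. On the other hand, $h'=(Kh-K+1)^+$ is nonzero, vanishes off $B$ and satisfies $P_\sigma h'\ge h'$. Thus $P_\tau h'\ge h'$, and $\tau$ does not terminate. This is a contradiction.

Apply Lemma~\ref{l:seq} in the original model with $e=v_0$, to obtain $\sigma_n$, $f_n$ and $f\le L$. Since $v_0$ is bounded, \eqref{eq:plan} gives $f\le\hat v$. Fix $\eta>0$, and set
\[
\tilde f=(1+\eta)f+\eta,\qquad c'=c+(P-P')\tilde f .
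\]
Let $T'_\sigma$ be the policy operators of the model $(c',P')$. Because $(P-P')\one\le c$ and $\tilde f\le(1+\eta)f_n+\eta$,
\[
T'_{\sigma_n}\big((1+\eta)f_n\big)\le(1+\eta)\,T_{\sigma_n}f_n\le(1+\eta)f_n .
\]
Theorem~\ref{t:paste}, applied to this model, gives $\sigma$ and $u$ with $0\le u\le\tilde f$ and $T'_\sigma u\le u$. As $u\le\tilde f$, we have $T_\sigma u\le T'_\sigma u\le u$. Hence $v_\sigma\le\tilde f\le\hat v+\eta(L+1)$.

Finally, $\sigma$ terminates under $P'$. In the original model, this says that the product $\prod_t(1+c_\sigma(X_t))^{-1}$ vanishes almost surely on the event of nontermination. The total cost is almost surely finite, so the product is positive and the event is null.
\end{proof}

\subsection{Endogenous Discounting}

Let $P=\beta Q$, where $Q$ is a Borel stochastic kernel and $\beta\colon\Gsf\to[0,1)$ is Borel. The discount factor can be arbitrarily close to one at every state. A strategy that raises it quickly enough then gives positive weight to the infinite future, so the long-run discount condition of \citet{psyeh2026} fails.

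\begin{proposition}
Suppose that $Q_\sigma$ is Harris recurrent on $\Xsf$ for every Borel policy $\sigma$. If $c\ge0$, then the conclusion of Theorem~\ref{t:nonneg} holds. If instead $|c|\le C(1-\beta)$ for some constant $C$, then the conclusions of Theorem~\ref{t:main} hold on the bounded measurable functions.
\end{proposition}

\begin{proof}
Fix a Borel policy $\sigma$. For some $k$, the set $\{\beta_\sigma\le1-1/k\}$ has positive irreducibility measure, so the $Q_\sigma$-chain visits it infinitely often from every initial state. Hence $(P^n_\sigma\one)(x)=\EE_x\prod_{t<n}\beta_\sigma(X_t)\to0$, and Assumption~\ref{a:term} holds. This gives the first claim. In the second case, $-C$ is an order bound, and every policy satisfies $\sum_tP^t_\sigma|c_\sigma|\le C\sum_tP^t_\sigma(\one-P_\sigma\one)\le C$. Thus $T^n_\sigma v$ converges to the bounded fixed point $\sum_tP^t_\sigma c_\sigma$ for every bounded measurable $v$, and Theorem~\ref{t:main} applies.
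\end{proof}

\section{Conclusion}\label{s:con}

In Borel decision processes with nonnegative costs, or with an order bounded and globally stable program, termination of the stationary policies is enough to make one of them nearly optimal everywhere. The results have two limitations. First, the pasting theorem covers substochastic linear operators and their countable suprema. We do not know whether Theorem~\ref{t:main}(i) extends to globally stable nonexpansive aggregators in general, or to discount factors above one. Second, the proof gives existence rather than an algorithm. Identifying models in which the ordinal $\alpha^*$ is small, and the policy can be computed, is a natural next step.

\section{Appendix}

The two examples below show the limits of the conclusions and of the hypotheses.

\subsection{What Fails without Greedy Policies}

\begin{example}\label{e:one}
Take one state, $V=\RR$, and actions $(a,j)\in(0,1]\times\{1,2\}$, with
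\[
T_{(a,j)}v=ja+a^2+(1-a)v .
\]
The program is globally stable and order bounded, with $v_{(a,j)}=j+a$ and $v^*=1$. No policy is optimal, and every $v\le1$ solves the Bellman equation. The action $(a,2)$ is $v^*$-greedy up to an error of $a+a^2$, which can be arbitrarily small, yet its value exceeds $2$. A nonstationary strategy with $\sum_ta_t$ small has cost near zero and does not terminate. So the restriction to terminating plans in Theorem~\ref{t:nonneg} is necessary.
\end{example}

\subsection{The Roles of Termination and Borel Structure}

The following is a version of the examples of \citet{ornstein1969} and \citet{br1988}.

\begin{example}\label{e:tree}
Let the states be the trees on $\NN$, which form a Polish space. At the empty tree, the process terminates at no cost. At any other tree $x$, action $n\in\NN$ costs $1/(n+1)$ and terminates with probability $1/(n+1)$. Otherwise the process moves to the subtree $x_n$ below the root's $n$th child, which may be empty. Every policy has $0\le v_\sigma\le1$.

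Let $W$ be the set of well-founded trees. From $W$, every strategy terminates. Induction on the rank of $x$ shows that $\inf_\sigma v_\sigma(x)=0$ on $W$: choose $n$ large at $x$, and elsewhere use a good policy for $x_n$.

Nevertheless, $L=\sup_Wv_\sigma$ equals one for every $\sigma$. If $L<1$, then for each $n$ we can choose $x_n\in W$ with
\[
\frac1{n+1}+\frac n{n+1}\,v_\sigma(x_n)>L .
\]
The tree $x$ with these subtrees lies in $W$ and has $v_\sigma(x)>L$, a contradiction.

On the space of all trees, this shows that Assumption~\ref{a:term} cannot be dropped from Theorem~\ref{t:nonneg}. On the coanalytic set $W$, the program is globally stable and order bounded on the bounded measurable functions. Hence Theorems~\ref{t:main} and~\ref{t:nonneg} fail if the state space is only required to be coanalytic.
\end{example}

\end{document}
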